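# When is it worth filtering the jumps? Online drift estimation for jump-diffusions with heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two online gradient estimators of the drift parameter of a jump-diffusion. One receives the raw path, and the other receives the path with its jumps removed. For a drift that grows like $|x|^p$, $p>1$, we show that filtering lowers the asymptotic variance when the jumps are light-tailed, but has no first-order effect when they are heavy enough. If the tail index is below $p+1$, the raw estimator is asymptotically normal and equivalent to the filtered one, even when the jumps have no mean. For power tails of index $p+1$, a fraction $(p+1)/(2p)$ of the jump variance survives. For symmetric jumps that satisfy Feller's tail condition, we give a necessary and sufficient condition for equivalence. The same condition decides whether least squares is equivalent to maximum likelihood. We also find the exact moment condition for almost sure convergence.

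**Keywords:** SGDCT, jump filtering, heavy tails, infinite Fisher information, superlinear drift.

## 1. Introduction

Jumps enter a drift estimator as noise, so one expects that the larger they are, the more is gained by removing them. We show that the opposite can happen. Suppose that one observes continuously the real-valued process

$$dX_t=b(X_t,\theta^*)\,dt+\sigma\,dB_t+dL_t,\qquad b(x,\theta)=b_0(x)-\theta\varphi(x),\qquad \varphi(x)=|x|^p\operatorname{sgn}x. \tag{1.1}$$

Here $p>1$, the function $b_0$ is known and of lower order, and $B$ is a Brownian motion. The process $L_t=\sum_{\tau_i\le t}J_i-mt$ is an independent compound Poisson process with Lévy measure $\nu$ and known centring $m$.

Bhudisaksang and Cartea (2021) propose two estimators of $\theta^*$ based on stochastic gradient descent in continuous time (SGDCT). The *raw* estimator, with learning rate $\beta_t$, solves

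$$d\theta_t=-\beta_t\,\sigma^{-2}\varphi(X_{t-})\,[dX_t-b(X_t,\theta_t)\,dt]. \tag{1.2}$$

The *filtered* estimator $\tilde\theta_t$ has the same initial value and solves (1.2) with $dX_t-dL_t$ in place of $dX_t$. Those authors study convergence when the jumps have moments of all orders. Their simulations, which include the case $p=3$, favour filtering, and they leave the theoretical comparison open.

We ask for which jump laws filtering makes a difference. Let $\nu(|z|>u)\sim Cu^{-\alpha}$, with compensated jumps if $\alpha>1$ and $m=0$ otherwise, and put $m_2=\sigma^{-2}\int z^2\nu(dz)$. For the learning rates in Condition 2.3, we prove that

$$\frac{\tilde\theta_t-\theta^*}{\sqrt{\beta_t}}\Rightarrow N\Big(0,\frac12\Big),\qquad \frac{\theta_t-\theta^*}{\sqrt{\beta_t}}\Rightarrow N\Big(0,\frac R2\Big),\qquad R=\begin{cases}1+m_2,&\alpha>p+1,\\[2pt] 1+\frac{p+1}{2p}\,m_2,&\alpha=p+1,\\[2pt] 1,&0<\alpha<p+1.\end{cases} \tag{1.3}$$

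These limits follow from Theorems 2.9 and 2.10. For symmetric jumps, Theorem 2.11 gives an exact criterion that does not assume regular variation. Theorem 2.12 shows that filtering still buys pathwise stability.

The mechanism is as follows. After a large jump $z$, the descent of $X$ supplies information of order $|z|^{p+1}$, almost all of it within a time of order $|z|^{1-p}$. The Brownian noise acts during this short time, but a second jump is unlikely. Roughly, the estimator collects information at heights up to $\beta_t^{-1/(p+1)}$, and jump noise only at heights up to $\beta_t^{-1/(2p)}$. At the critical index, information grows like the logarithm of the height, which explains the factor $(p+1)/(2p)$.

For $\alpha\le p+1$, the averaged objective of SGDCT is infinite at every $\theta\ne\theta^*$. There is then no mean gradient, and the usual Poisson equation cannot be centred. We instead show that the estimator runs on a random clock which is asymptotically a function of the jumps alone.

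For diffusions, Sirignano and Spiliopoulos (2017, 2020) prove convergence and asymptotic normality of SGDCT, and Bourguin et al. (2026) obtain a quantitative version. In discrete time, Li and Wu (2026) obtain Gaussian limits for least-squares SGD with square-integrable regressors and scores. With infinite-variance gradient noise, Blanchet et al. (2024) obtain stable limits. In the last case of (1.3), both regressor and score have infinite variance, yet the limit is Gaussian.

Offline, Mai (2014) and Gloter et al. (2018) use jump filtering to attain efficiency when the Fisher information is finite. The closest work with infinite information is Gushchin et al. (2020), on maximum likelihood for heavy-tailed Ornstein–Uhlenbeck processes. Lemma 2.6 adapts their use of Itô's formula to express the information through the jumps. That a steep drift lightens the tails of $X$ is also known; see Samorodnitsky and Grigoriu (2003), Chechkin et al. (2004) and Kulik and Pavlyukevich (2021). To our knowledge, the transition (1.3) and the criterion are new, both online and offline.

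Section 2 contains the conditions and the theorems, Section 3 gives examples, and Section 4 concludes. Two auxiliary lemmas are proved in the Appendix.

## 2. Raw and filtered estimators

Replacing $(X,\theta,\beta)$ by $(X/\sigma,\sigma^{p-1}\theta,\sigma^{2p-2}\beta)$ leaves the normalised errors unchanged, so we take $\sigma=1$. Write $q=p+1$, $\varphi_s=\varphi(X_{s-})$ and

$$\Lambda_t=\int_0^t\varphi_s^2\,ds,\qquad A_t=\int_0^t\beta_s\varphi_s^2\,ds.$$

For $N\in\{B,L\}$, define

$$V^N_t=\beta_t^{-1/2}e^{-A_t}\int_0^te^{A_s}\beta_s\varphi_s\,dN_s,\qquad U^N_t=\Lambda_t^{-1/2}\int_0^t\varphi_s\,dN_s.$$

Equation (1.2) is linear in the estimator, and solving it gives

$$\frac{\tilde\theta_t-\theta^*}{\sqrt{\beta_t}}=\frac{e^{-A_t}}{\sqrt{\beta_t}}(\theta_0-\theta^*)-V^B_t,\qquad \frac{\theta_t-\tilde\theta_t}{\sqrt{\beta_t}}=-V^L_t. \tag{2.1}$$

The least squares estimator is $\hat\theta^{LS}_t=-\Lambda_t^{-1}\int_0^t\varphi_s\,(dX_s-b_0(X_s)\,ds)$. Replacing $dX$ by $dX-dL$ gives the maximum likelihood estimator $\hat\theta_t^{ML}$. Thus

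$$\Lambda_t^{1/2}(\hat\theta^{ML}_t-\theta^*)=-U^B_t,\qquad \Lambda_t^{1/2}(\hat\theta^{LS}_t-\hat\theta^{ML}_t)=-U^L_t. \tag{2.2}$$

### 2.1. Conditions

Let $\bar\nu(u)=\nu(|z|>u)$ and

$$H(u)=\int(|z|\wedge u)^q\,\nu(dz)=q\int_0^uy^{q-1}\bar\nu(y)\,dy.$$

The following conditions hold throughout.

**Condition 2.1.** We have $p>1$ and $\theta^*>0$. The function $b_0$ is locally Lipschitz and $b_0(x)=o(|x|^p)$ at infinity. The measure $\nu$ on $\mathbb R\setminus\{0\}$ is finite and non-zero.

**Condition 2.2.** $\limsup_{u\to\infty}u^q\bar\nu(u)/H(u)<1$.

**Condition 2.3.** $\beta_t=\beta_0(1+t)^{-\gamma}$, where $\beta_0>0$ and $0<\gamma\le1$. If $H(\infty)<\infty$, then $\gamma<1$.

Condition 2.2 is Feller's (1967) stochastic compactness condition, written for the $q$-th power. By Karamata's theorem it holds if $\bar\nu$ varies regularly with any negative index. It also holds if $H$ varies slowly, in particular if $H$ is bounded, because then

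$$(1-2^{-q})\,u^q\bar\nu(u)\le H(u)-H(u/2)=o(H(u)). \tag{2.3}$$

We always have $H(xu)\le x^qH(u)$ for $x\ge1$. Integrating $H'/H$ under Condition 2.2 gives a $\delta\in(0,q)$ such that

$$H(xu)\le Cx^{q-\delta}H(u),\qquad x,u\ge1. \tag{2.4}$$

Here and below, $c$ and $C$ are positive constants that may change from line to line.

For a small number $\beta>0$, set

$$a=\beta^{-1/q},\qquad T=T(\beta)=\frac1{\beta H(a)}=\Big(\int1\wedge\beta|z|^q\,\nu(dz)\Big)^{-1}.$$

The time $T$ will be the length of the estimator's memory. It is continuous in $\beta$, tends to infinity as $\beta\to0$, and satisfies $T(\beta)/x\le T(x\beta)\le T(\beta)$ for $x\ge1$. Condition 2.3 gives $T(\beta_t)=o(t)$.

### 2.2. Information supplied by the jumps

**Lemma 2.4. Ergodicity.** *The process $X$ has a unique invariant law $\pi$, with $\pi(\varphi^2)\in(0,\infty]$, and $\sup_x\|P_s(x,\cdot)-\pi\|_{TV}\le Ce^{-cs}$. If $X$ is stationary and $g,g'\ge0$ are bounded, then*

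$$|\operatorname{Cov}(g(X_0),g'(X_s))|\le\pi(g)\,\|P_sg'-\pi(g')\|_\infty. \tag{2.5}$$

*Moreover, let $g_\beta\ge0$ be uniformly bounded and tend to zero locally uniformly, and let $h_\beta\pi(g_\beta)$ be bounded. Then, for stationary $X$,*

$$\int_0^{h_\beta}g_\beta(X_s)\,ds-h_\beta\pi(g_\beta)\to0\quad\text{in }L^2. \tag{2.6}$$

The proof is in Appendix A.1.

The ergodic theorem gives $\Lambda_t/t\to\pi(\varphi^2)$ almost surely. Lemma 2.5 below shows that $\pi(\varphi^2)=\infty$ exactly when $H(\infty)=\infty$. Condition 2.3 therefore implies $A_t/\log t\to\infty$, and so

$$e^{-A_t}/\sqrt{\beta_t}\to0\quad\text{almost surely}. \tag{2.7}$$

Consequently, a fixed interval $[0,s_0]$ has no effect on any limit considered below. After $s_0$, the joint law of $X$ and the noise increments is within $Ce^{-cs_0}$ of the stationary law in total variation. Letting $s_0\to\infty$, each limit statement holds for a given initial value if and only if it holds under stationarity. **From now on, $X$ is stationary.**

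**Lemma 2.5. Truncated information.** *Let $G(u)=\int(|x|\wedge u)^{2p}\pi(dx)$. Then $G(u)\asymp H(u)$ for $u\ge1$. If $H$ varies slowly, then $G(u)/H(u)\to c_0\in(0,\infty)$, where $c_0=1/(q\theta^*)$ when $H(\infty)=\infty$. In all cases,*

$$\mathbb P(\Lambda_h>y)\le C(1+h)\,H(y^{1/q})/y,\qquad h>0,\ y\ge1. \tag{2.8}$$

The proof is in Appendix A.2. The next lemma identifies the clock of the estimator.

**Lemma 2.6. Information clock.** *Let $\beta\to0$ and $h/T\to K\in(0,\infty)$. Put*

$$S=\frac{\beta}{q\theta^*}\sum_{\tau_i\le h}|J_i|^q\quad\text{if }H(\infty)=\infty,\qquad S=Kc_0\quad\text{otherwise}.$$

1. *$\mathbb P(\beta\Lambda_h>x)\le C_Kx^{-\delta/q}$ for $x\ge1$, and $\beta\Lambda_h-S\to0$ in probability.*
2. *$\limsup\mathbb Ee^{-yS}\le\exp(-cKy^{\delta/q})$ for $y\ge1$. In particular, $S$ is bounded away from zero in probability.*
3. *If $H$ varies slowly, then $\beta\Lambda_h\to Kc_0$ in probability.*
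4. *There is $r_0<1$ such that $\sup_x\mathbb E_xe^{-\beta\Lambda_T}\le r_0$ for all small $\beta$.*

**Proof.** The tail bound follows from (2.4) and (2.8). If $H(\infty)<\infty$, the rest of 1–3 follows from the ergodic theorem. Suppose that $H(\infty)=\infty$, so that $\beta h\to0$.

Let $F(x)=|x|^q/q$ and $Y_i=X_{\tau_i-}$. Itô's formula gives

$$\begin{aligned}\theta^*\Lambda_h-\sum_{\tau_i\le h}F(J_i)={}&F(X_0)-F(X_h)+\int_0^h\varphi_s\,dB_s+\int_0^h\big(\tfrac12\varphi'+(b_0-m)\varphi\big)(X_s)\,ds\\&+\sum_{\tau_i\le h}\big[F(Y_i+J_i)-F(Y_i)-F(J_i)\big].\end{aligned}$$

Multiply by $\beta$. The boundary terms vanish by stationarity, and the stochastic integral vanishes because $\beta^2\Lambda_h\to0$. The Riemann integrand is at most $\varepsilon\varphi^2+C_\varepsilon$ in absolute value.

By (A.1), the $i$-th summand is bounded by $\varepsilon F(J_i)+C_\varepsilon F(Y_i)$. The compensator of $\beta\sum F(Y_i)$ is $\nu(\mathbb R)\beta\int_0^hF(X_s)\,ds$. It tends to zero in probability because $F=o(\varphi^2)$ at infinity, $\beta\Lambda_h$ is tight and $\beta h\to0$. By Lenglart's inequality, $\beta\sum F(Y_i)\to0$. Hence, for every $\varepsilon>0$,

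$$|\beta\Lambda_h-S|\le\varepsilon(S+\beta\Lambda_h)+o_{\mathbb P}(1),$$

which proves 1.

Next,

$$-\log\mathbb Ee^{-yS}=h\int\big(1-e^{-y\beta|z|^q/(q\theta^*)}\big)\,\nu(dz).$$

This is at least $chy\beta H(ay^{-1/q})$, so (2.4) gives 2. If $H$ varies slowly, then (2.3) gives $T\bar\nu(\varepsilon a)\to0$ and $T\beta\int_{|z|\le\varepsilon a}|z|^q\nu(dz)\to1$ for every $\varepsilon>0$. The display then converges to $yK/(q\theta^*)$, which gives 3.

Finally, Lemma 2.4 gives $\mathbb E_xe^{-\beta\Lambda_T}\le\mathbb Ee^{-\beta\Lambda_{T/2}}+Ce^{-cT}$. Part 4 follows from 1 and 2. ∎

### 2.3. Loss of memory

**Definition 2.7.** For a deterministic function $w$ with $0\le w\le2$, let

$$\eta^N(\beta,w)=\sup_{s\le T(\beta)}\Big|\sqrt\beta\int_0^sw_u\varphi_u\,dN_u\Big|.$$

The noise $N$ is *bounded on blocks* if $\sup_w\mathbb P(\eta^N>x)\le Cx^{-c}$ for all $x\ge1$ and all small $\beta$. It is *negligible on blocks* if, in addition, this supremum tends to zero as $\beta\to0$ for every $x>0$.

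Doob's inequality gives $\mathbb P(\eta^B>x)\le\mathbb P(\beta\Lambda_T>x)+4/x$, so $B$ is bounded on blocks.

Define $t_0=t$ and $t_{k+1}=t_k-T(\beta_{t_k})$. For fixed $K$, as $t\to\infty$,

$$\beta_{t_K}/\beta_t\to1,\qquad t-t_K\sim K\,T(\beta_t). \tag{2.9}$$

Let $V^N_{t,K}$ denote $V_t^N$ with the stochastic integral restricted to $(t_K,t]$.

**Proposition 2.8. Loss of memory.** *If $N$ is bounded on blocks, then for every $\varepsilon>0$,*

$$\lim_{K\to\infty}\limsup_{t\to\infty}\mathbb P(|V^N_t-V^N_{t,K}|>\varepsilon)=0.$$

*If $N$ is negligible on blocks, then $V^N_t\to0$ and $U^N_t\to0$ in probability.*

**Proof.** Choose $\kappa\in(1,2)$ with $r_0\kappa^3<1$. Choose $t_*$ so that, for $s\ge t_*$, we have $T(\beta_s)\le s$ and $\beta_{s-T(\beta_s)}\le\kappa\beta_s$, and the bounds for small $\beta$ apply to $\beta_s$. We use the blocks $(t_{k+1},t_k]$ with $t_k\ge t_*$. The remaining interval lies in $[0,t_*]$, and its contribution vanishes by (2.7).

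Since $e^{A_s}$ is increasing, integration by parts bounds the contribution of block $k$ by

$$2\kappa^{k/2}e^{-(A_t-A_{t_k})}\eta_k, \tag{2.10}$$

where $\eta_k$ has the law of $\eta^N(\beta_{t_k},w)$ for some $w$.

The Markov property and part 4 of Lemma 2.6 give $\mathbb Ee^{-(A_t-A_{t_k})}\le r_0^k$. Outside an event of probability at most $\sum_{k\ge K}(\kappa^{-k}+C\kappa^{-ck})$, we therefore have $e^{-(A_t-A_{t_k})}\le(r_0\kappa)^k$ and $\eta_k\le\kappa^k$ for all $k\ge K$. These blocks then contribute at most $2\sum_{k\ge K}(r_0\kappa^3)^k$. This proves the first assertion.

If $N$ is negligible on blocks, then (2.10) vanishes for each fixed $k$, so $V_t^N\to0$. For $U^N_t$, choose $\beta$ with $T(\beta)=t$. Then $|U^N_t|\le\eta^N(\beta,1)/\sqrt{\beta\Lambda_t}\to0$ by Lemma 2.6. ∎

### 2.4. Limit laws

The clock may remain random in the limit, but its randomness does not affect the limit law of the filtered estimator.

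**Theorem 2.9. Filtered estimator.** *As $t\to\infty$,*

$$\beta_t^{-1/2}(\tilde\theta_t-\theta^*)\Rightarrow N(0,1/2),\qquad \Lambda_t^{1/2}(\hat\theta^{ML}_t-\theta^*)\Rightarrow N(0,1).$$

**Proof.** Fix $K$, and let $S$ be the variable of Lemma 2.6 for the interval $(t_K,t]$ and $\beta=\beta_t$. By (2.9), $A_t-A_{t_K}=S+o_{\mathbb P}(1)$, and $S$ is tight. Put

$$Q_s=\beta_t^{-1/2}\int_{t_K}^se^{A_u-A_{t_K}}\beta_u\varphi_u\,dB_u.$$

Then

$$\langle Q\rangle_t=\int_{t_K}^te^{2(A_u-A_{t_K})}\frac{\beta_u}{\beta_t}\,dA_u=\tfrac12(e^{2S}-1)+o_{\mathbb P}(1).$$

Enlarge the filtration by the whole path of $L$. The process $B$ remains a Brownian motion, and $S$ is now known at time $t_K$. The Dambis–Dubins–Schwarz theorem gives $Q=W(\langle Q\rangle)$ with a Brownian motion $W$ independent of $S$. Therefore

$$V^B_{t,K}=e^{-S}\,W\big(\tfrac12(e^{2S}-1)\big)+o_{\mathbb P}(1).$$

Given $S$, the leading term is centred normal with variance $(1-e^{-2S})/2$. Also, $\limsup_t\mathbb Ee^{-2S}\le e^{-cK}$. Let $K\to\infty$ and use Proposition 2.8, (2.1) and (2.7).

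For the second limit, choose $\beta$ with $T(\beta)=t$. The same time change, applied to $\sqrt\beta\int\varphi\,dB$ on $[0,t]$, gives $U^B_t=W(S)/\sqrt S+o_{\mathbb P}(1)$. ∎

**Theorem 2.10. Effect of the jumps.**

*(a) Let $\bar\nu$ vary regularly with index $-\alpha$, where $0<\alpha<q$. Let $m=\int z\,\nu(dz)$ if $\alpha>1$, and $m=0$ otherwise. Then $V^L_t\to0$ and $U^L_t\to0$ in probability.*

*(b) Let $H$ vary slowly, let $H(u^{q/(2p)})/H(u)\to\ell$, and let $m=\int z\,\nu(dz)$. Then $m_2<\infty$ and*

$$(V^B_t,V^L_t)\Rightarrow N\big(0,\tfrac12\operatorname{diag}(1,\ell m_2)\big),\qquad (U^B_t,U^L_t)\Rightarrow N\big(0,\operatorname{diag}(1,\ell m_2)\big).$$

**Proof.** (a) Here $T=\beta^{-\alpha/q+o(1)}$, and Lemma 2.5 gives

$$\pi(|x|>u)\le G(u)u^{-2p}=u^{1-p-\alpha+o(1)}.$$

Thus $\pi(|\varphi|^r)$ and $\int|z|^r\nu(dz)$ are finite for $r<r_*:=\min\{\alpha,(\alpha+p-1)/p\}$. The inequalities $p>1$ and $\alpha<q$ give $2\alpha/q<r_*<2$.

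Choose $r\in(2\alpha/q,r_*)$, with $r>1$ if $\alpha>1$. We use the Burkholder–Davis–Gundy inequality when $\alpha>1$, and subadditivity of $y\mapsto y^r$ otherwise. In both cases,

$$\mathbb E(\eta^L)^r\le C\beta^{r/2}\,T\,\pi(|\varphi|^r)\int|z|^r\nu(dz)\to0.$$

So $L$ is negligible on blocks, and Proposition 2.8 applies.

(b) By (2.3), $\nu$ has all moments of order below $q$, and $q>2$. By Lemma 2.5, $G$ varies slowly. The argument of (2.3) gives $u^{2p}\pi(|x|>u)=o(G(u))$. With Potter's bounds and a sum over dyadic shells, we obtain

$$\pi(\varphi^2;|x|\le u)\sim G(u),\qquad \pi(|\varphi|;|x|>u)=o(u^{-p}G(u)). \tag{2.11}$$

Let $a_*=\beta^{-1/(2p)}=a^{q/(2p)}$. Then $T\beta G(a_*)=G(a_*)/H(a)\to c_0\ell$. For $v$ in a bounded interval, put

$$M^N_v=\sqrt\beta\int_0^{vT}w_s\varphi_s\,dN_s.$$

Split $M^L$ according to whether $|X_{s-}|>a_*$. The part above $a_*$ has expected total variation at most $CT\sqrt\beta\,\pi(|\varphi|;|x|>a_*)$, which vanishes by (2.11). The other part is a martingale with predictable bracket

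$$m_2\int_0^{vT}w_s^2\,\beta\varphi_s^2\,\mathbf 1_{\{|X_s|\le a_*\}}\,ds.$$

The mean of this bracket is bounded. Hence $\mathbb E\eta^L\le C$, and $L$ is bounded on blocks.

Now let $w\to1$ uniformly. By (2.6) and (2.11), the bracket converges in probability to $c_0\ell m_2v$. The expected sum of the squares of the martingale's jumps that exceed $\varepsilon$ in size is at most

$$CT\beta\int z^2\,\pi\big(\varphi^2;\ c_\varepsilon a_*|z|^{-1/p}<|x|\le a_*\big)\,\nu(dz).$$

The inner integral is at most $G(a_*)$, and it is $o(G(a_*))$ for each $z$. The display therefore vanishes, which is Lindeberg's condition. Also, $\langle M^B\rangle_v\to c_0v$ by Lemma 2.6, and the cross bracket is zero.

Locally square-integrable martingales that satisfy Lindeberg's condition, and whose predictable brackets converge in probability to $v\Sigma$, converge in law to a Brownian motion with covariance $\Sigma$ (Rebolledo, 1980). Thus $(M^B,M^L)$ converges to a Brownian motion $Z$ with covariance $c_0\operatorname{diag}(1,\ell m_2)$.

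Taking $T(\beta)=t$ and $w=1$, and using $\beta\Lambda_t\to c_0$, gives the limit of $(U^B_t,U^L_t)$.

For the online estimators, start at $t_K$ and take $\beta=\beta_t$ and $w_s=\beta_{t_K+s}/\beta_t$. By Lemma 2.6 and monotonicity, $A_{t_K+vT}-A_{t_K}\to c_0v$ locally uniformly in probability. Integration by parts and the continuous mapping theorem give

$$(V^B_{t,K},V^L_{t,K})\Rightarrow\int_0^Ke^{-c_0(K-v)}\,dZ_v.$$

The limit has covariance $\frac12(1-e^{-2c_0K})\operatorname{diag}(1,\ell m_2)$. Proposition 2.8 completes the proof. ∎

If $\bar\nu(u)\sim Cu^{-\alpha}$, then $\ell=1$ for $\alpha>q$. For $\alpha=q$ we have $H(u)\sim qC\log u$, so $\ell=q/(2p)$. This proves (1.3).

### 2.5. A necessary and sufficient condition

Define the following functional of the jump law:

$$\rho(u)=\frac1{H(u)}\int_{|z|\le u}z^2\,H\big((u^q/z^2)^{1/(2p)}\big)\,\nu(dz).$$

**Theorem 2.11. When filtering has no effect.** *Let $\nu$ be symmetric and $m=0$. The following are equivalent.*

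1. *$\rho(u)\to0$ as $u\to\infty$.*
2. *$\beta_t^{-1/2}(\theta_t-\tilde\theta_t)\to0$ in probability.*
3. *$\Lambda_t^{1/2}(\hat\theta_t^{LS}-\hat\theta_t^{ML})\to0$ in probability.*

*Each implies $H(u^{q/(2p)})/H(u)\to0$, and the converse holds if $m_2<\infty$.*

**Proof.** For a locally bounded predictable process $w$,

$$\mathbb P\Big(\sup_{s\le h}\Big|\int_0^sw_u\varphi_u\,dL_u\Big|>1\Big)\le\mathbb E\int_0^h\!\!\int1\wedge(w_u\varphi_uz)^2\,\nu(dz)\,du. \tag{2.12}$$

Indeed, the probability of a jump larger than one is bounded by the expected number of such jumps. By symmetry, the other jumps form a martingale, to which Doob's inequality applies. Set

$$\chi(\varepsilon)=\pi(1\wedge\varepsilon\varphi^2),\qquad n(\beta)=\int\chi(\beta z^2)\,\nu(dz).$$

*Step 1: 1 implies 2 and 3.* For $\varepsilon\le1\le x$, Lemma 2.5 gives

$$\chi(\varepsilon)\asymp\varepsilon H(\varepsilon^{-1/(2p)}),\qquad \chi(\varepsilon/x^2)\le Cx^{-(p-1)/p}\chi(\varepsilon).$$

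If $|z|\le a$, then $\beta z^2\le a^{1-p}\le1$. Hence

$$T\int_{|z|\le a}\chi(\beta z^2)\,\nu(dz)\asymp\rho(a). \tag{2.13}$$

Put $y=(x^2a^{p-1})^{1/4}$. For $a<|z|\le ay$ we have $\beta z^2/x^2\le y^{-2}$. Also $T\bar\nu(a)\le1$, and (2.4) gives $T\bar\nu(ay)\le Cy^{-\delta}$. Combining the three ranges of $z$,

$$T\,n(\beta/x^2)\le Cx^{-c}\big(\rho(a)+a^{-c}\big),\qquad x\ge1.$$

By (2.12), $\mathbb P(\eta^L>x)\le4T\,n(\beta/x^2)$ for all $x>0$. For $x<1$ we also have $n(\beta/x^2)\le x^{-2}n(\beta)$. If $\rho\to0$, then $L$ is negligible on blocks, and Proposition 2.8 gives 2 and 3.

*Step 2: a lower bound.* Suppose that $\rho(a)\ge c$ along a sequence $a\to\infty$, and work along this sequence. Let $\beta=a^{-q}$ and $h=1/n(\beta)$. Then $h\to\infty$, and $h\le CT$ by (2.13). In particular, $\beta\Lambda_h$ is tight.

For deterministic $w$ with $\frac12\le w\le1$, set

$$M_s=\sqrt\beta\int_0^sw_u\varphi_u\,dL_u,\qquad \Gamma_s=\int_0^s\!\!\int1\wedge\beta\varphi_u^2z^2\,\nu(dz)\,du.$$

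By (2.6), $\Gamma_{vh}\to v$ in probability for $0\le v\le1$. We claim that $M_h$ does not tend to zero in probability.

Let $\zeta=h\wedge\inf\{s:\Gamma_s=2\}$, so that $\mathbb P(\zeta=h)\to1$. For $0\le\xi\le1$, let

$$\Psi_s(\xi)=\int_0^s\!\!\int\big(1-\cos(\xi\sqrt\beta\,w_u\varphi_uz)\big)\,\nu(dz)\,du\le2\Gamma_s.$$

By symmetry, $\exp(i\xi M+\Psi(\xi))$ stopped at $\zeta$ is a bounded martingale. If $M_h\to0$, it follows that $\mathbb Ee^{\Psi_\zeta(\xi)}\to1$, and so $\mathbb E\Psi_\zeta(\xi)\to0$. Now

$$\int_0^1(1-\cos\xi y)\,d\xi\ge(1\wedge y^2)/7.$$

Integrating over $\xi$ gives $\mathbb E\Gamma_\zeta\to0$, a contradiction. This proves the claim.

*Step 3: 3 implies 1.* If 1 fails, take $w=1$ in Step 2. Statement 3 gives $M_h=\sqrt{\beta\Lambda_h}\,U^L_h\to0$, contrary to the claim.

*Step 4: 2 implies 1.* If 1 fails, choose $t$ with $\beta_t=\beta$ along the sequence in Step 2. Define $M$ and $\Gamma$ on $[t,t+h]$, with $w_s=\beta_{t+s}/\beta_t$. Since $h=o(t)$, we have $w\to1$ uniformly. Put

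$$Q_s=\int_0^se^{A_{t+u}-A_t}\,dM_u=\sqrt{w_s}\,e^{A_{t+s}-A_t}\,V^L_{t+s}-V^L_t.$$

The variable $A_{t+h}-A_t$ is tight, so statement 2 gives $Q_{vh}\to0$ in probability for each $v\in[0,1]$.

We make this convergence uniform by a stopping argument in the manner of Aldous (1978). Fix $x,K>0$ and an integer $k$. Let $\tau$ be the first time that $|Q|\ge3x$, capped at $h$. Let $\tau'$ be the first point of $\{jh/k:0\le j\le k\}$ not before $\tau$.

Apply (2.12) on $(\tau,\tau']$, stopped when $A_{t+s}-A_t$ reaches $K$ or $\Gamma_s-\Gamma_\tau$ reaches $2/k$. This gives

$$\mathbb P(|Q_{\tau'}-Q_\tau|>x)\le\mathbb P(A_{t+h}-A_t\ge K)+\mathbb P(\Gamma_{\tau'}-\Gamma_\tau\ge2/k)+\frac{2(1+e^{2K}x^{-2})}k.$$

For fixed $k$, the middle term vanishes and $Q_{\tau'}\to0$. Letting $k\to\infty$ and then $K\to\infty$ shows that $\sup_{s\le h}|Q_s|\to0$. Integration by parts gives $|M_h|\le\sup_{s\le h}|Q_s|$, again contrary to the claim.

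*Step 5: the last assertion.* Restricting the integral in $\rho$ to a compact subset of $\mathbb R\setminus\{0\}$ of positive measure gives $\rho(u)\ge cH(u^{q/(2p)})/H(u)$ for large $u$. The integrand is also at most $\max\{z^2,|z|^{2-q/p}\}\,H(u^{q/(2p)})$. This gives the reverse bound when $m_2<\infty$. ∎

### 2.6. Almost sure convergence

Equivalence at deterministic times does not exclude rare large errors along the path.

**Theorem 2.12. Strong consistency.** *Let $\nu$ be symmetric, $m=0$ and $1/2<\gamma\le1$, where $\gamma=1$ is now allowed also for bounded $H$. Then $\tilde\theta_t\to\theta^*$ almost surely. If*

$$\int|z|^{1+p(1-\gamma)/\gamma}\,\nu(dz)<\infty, \tag{2.14}$$

*then $\theta_t\to\theta^*$ almost surely. Otherwise, $\limsup_{t\to\infty}|\theta_t|=\infty$ almost surely.*

**Proof.** The ergodic theorem for $\varphi^2\wedge1$ gives $A_t-A_{\sqrt t}\ge c\log t$ eventually. In particular $A_t\to\infty$, which is all that the reduction to stationarity requires here.

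Let $Q_t=\int_0^te^{A_s}\beta_s\varphi_s\,dB_s$. Then

$$e^{-2A_t}\langle Q\rangle_t\le\beta_{\sqrt t}+\beta_0e^{-2(A_t-A_{\sqrt t})}=O(t^{-c}).$$

By (2.4), (2.8) and the Borel–Cantelli lemma, $A_t$ grows at most polynomially. Hence $\log\log\langle Q\rangle_t=O(\log t)$. The law of the iterated logarithm gives $e^{-A_t}Q_t\to0$, and so $\tilde\theta_t\to\theta^*$.

Put $k=p/\gamma\in[p,2p)$. Integrating $G\asymp H$ against $u^{k-2p-1}du$ on $[1,\infty)$ shows that $\pi(|x|^k)<\infty$ if and only if $\int|z|^{k-p+1}\nu(dz)<\infty$. Since $k-p+1\ge1/\gamma$, condition (2.14) is equivalent to

$$\iint|\varphi(x)z|^{1/\gamma}\,\pi(dx)\,\nu(dz)<\infty. \tag{2.15}$$

If (2.15) holds, then $\int_0^\infty n(\beta_t^2)\,dt<\infty$, because $\gamma>1/2$. The process $\int_0^t\beta_s\varphi_s\,dL_s$ then has finitely many jumps larger than one, and its other jumps form an $L^2$-bounded martingale. It therefore converges. Kronecker's lemma with weights $e^{A_t}$ gives $\theta_t-\tilde\theta_t\to0$.

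If (2.15) fails, fix $K>0$. The number of jumps of $\theta$ larger than $K$ in size has compensator

$$\int_0^t\nu(z:\beta_s|\varphi_sz|>K)\,ds.$$

Its mean tends to infinity, and by (2.5) its variance is at most a constant times its mean. Being increasing, it diverges almost surely. Lévy's extension of the Borel–Cantelli lemma gives infinitely many such jumps. As $K$ is arbitrary, $\theta_t$ is unbounded. ∎

## 3. Performance of the two estimators

### 3.1. Bimodal process

Take $p=3$. The choice $b_0=0$ is the bimodal model of Bhudisaksang and Cartea (2021), and $b_0(x)=x$ gives a double well. The table shows the ratio $R$ of the variances of the two limit laws.

| Tail $\bar\nu(u)$, up to a constant | Fisher information $\pi(\varphi^2)$ | $R$ |
|---|---|---|
| finite fourth moment | finite | $1+m_2$ |
| $u^{-4}/\log u$ | infinite | $1+m_2$ |
| $u^{-4}$ | infinite | $1+\frac23m_2$ |
| $u^{-4}(\log u)^{d-1}$, $d>0$ | infinite | $1+(\frac23)^d m_2$ |
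| $u^{-\alpha}$, $0<\alpha<4$ | infinite | $1$ |

The second row shows that infinite information alone does not make filtering redundant. The fourth shows that every fraction of the jump variance can survive.

Adding noise can improve the limit law. Start with Gaussian jumps and $\gamma<1$, and add independent Cauchy jumps at any positive rate. The limiting variance of the raw estimator falls from $(1+m_2)/2$ to $1/2$. This convergence is not uniform in the added rate.

With Cauchy jumps and $\beta_t=1/(1+t)$, we have $\sqrt t(\theta_t-\theta^*)\Rightarrow N(0,1/2)$, although $\theta_t$ is almost surely unbounded. In the same model $\Lambda_t$ is of order $t^4$. Ordinary least squares therefore converges at rate $t^2$ and is equivalent to maximum likelihood.

### 3.2. Ornstein–Uhlenbeck-type process

Our theorems do not cover $p=1$. In that case the heights $a$ and $a_*$ coincide, and a descent does not become faster as the jump grows. Known offline results are consistent with this difference. For power tails of index $\alpha<2$, maximum likelihood has rate $t^{1/\alpha}$ (Gushchin et al., 2020), whereas least squares under stable noise has the slower rate $(t/\log t)^{1/\alpha}$ (Hu and Long, 2009).

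## 4. Conclusions and future research

Under a superlinear drift, large jumps supply information in bursts that are too short to be disturbed by further jumps. For symmetric jumps, filtering is asymptotically redundant exactly when $\rho(u)\to0$. Almost sure convergence of the raw estimator is governed by the separate condition (2.14).

We have treated one parameter, one state variable and finite jump activity. We have not derived the limit law when $\gamma=1$ and the information is finite. Continuous observation matters, because the informative part of a descent is short. It would be useful to find the sampling frequency needed to preserve the transition (1.3).

## Appendix A

### A.1. Proof of Lemma 2.4

Fix $0<h\le s\wedge1$. Let $E$ be the event that there is no jump in $(s-h,s]$ and that $\hat B_v=B_{s-h+v}-B_{s-h}$ stays in $[-1,1]$ for $v\le h$. On $E$, the process $Z_v=X_{s-h+v}-\hat B_v$ solves an ordinary differential equation, and $\frac d{dv}|Z_v|\le-c|Z_v|^p$ whenever $|Z_v|\ge C$. Hence

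$$|X_s|\le C\big(1+h^{-1/(p-1)}\big)\quad\text{on }E,$$

whatever the value of $X_{s-h}$. The same comparison between jumps excludes explosion. Since $\mathbb P(E)\to1$ as $h\to0$, the family $\{P_s(x,\cdot):x\in\mathbb R\}$ is tight for each $s>0$.

In particular, $X_1$ lies in a fixed compact set with probability bounded below. With positive probability there is no jump in $(1,2]$. The drift is locally Lipschitz, so the Girsanov density of the resulting diffusion is bounded below on paths that stay in a bounded interval. Thus $P_2(x,dy)\ge c\,\mathbf 1_{[-1,1]}(y)\,dy$ for all $x$. Doeblin's theorem gives the invariant law and the exponential bound, and the minorisation gives $\pi(\varphi^2)>0$.

Inequality (2.5) follows from the Markov property. It bounds the variance in (2.6) by

$$2h_\beta\pi(g_\beta)\int_0^\infty\|P_sg_\beta-\pi(g_\beta)\|_\infty\,ds.$$

The integrand is at most $Ce^{-cs}$, and by tightness it tends to zero for each $s>0$. Dominated convergence gives (2.6). ∎

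### A.2. Proof of Lemma 2.5

For $u\ge1$, define

$$f_u(x)=\int_0^{|x|}\min\{y^p,u^{2p}y^{-p}\}\,dy.$$

Since $p>1$, this function is bounded and has a Lipschitz derivative, so Itô's formula applies to it. Writing $x_u=|x|\wedge u$, we have, uniformly in $u$,

$$f_u(x)\asymp x_u^q,\qquad \varphi(x)f_u'(x)=x_u^{2p},\qquad |f_u'(x)|\le x_u^p,\qquad |f_u''(x)|\le p\,x_u^{p-1}.$$

Let $f$ be either $f_u$ or $F(x)=|x|^q/q$. Then $f(\lambda x)\le\lambda^qf(x)$ for $\lambda\ge1$. Also

$$|y+z|\le\max\{(1+\varepsilon)|z|,(1+\varepsilon^{-1})|y|\}.$$

Applying these facts to $y+z$ and to $z=(y+z)-y$ gives, for every $\varepsilon>0$,

$$|f(y+z)-f(y)-f(z)|\le\varepsilon f(z)+C_\varepsilon f(y). \tag{A.1}$$

Let $\mathcal L$ be the generator of $X$. The exponents $p-1$, $p$ and $q$ are all below $2p$, and $b_0-m=o(|x|^p)$. Hence, uniformly in $u\ge1$,

$$\big|\mathcal Lf_u(x)+\theta^*x_u^{2p}-\nu(f_u)\big|\le\varepsilon\big(x_u^{2p}+\nu(f_u)\big)+C_\varepsilon. \tag{A.2}$$

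Both $f_u$ and $\mathcal Lf_u$ are bounded, so $\pi(\mathcal Lf_u)=0$. Integrating (A.2),

$$|\theta^*G(u)-\nu(f_u)|\le\varepsilon\big(G(u)+\nu(f_u)\big)+C_\varepsilon.$$

Since $\nu(f_u)\asymp H(u)$ and $G(1),H(1)>0$, we obtain $G\asymp H$.

If $H$ is bounded, both functions have positive finite limits. If $H$ is unbounded and varies slowly, then $\nu(f_u)=H(u)/q+O(u^q\bar\nu(u))\sim H(u)/q$ by (2.3). Hence $G/H\to1/(q\theta^*)$.

Finally, (A.2) gives $\mathcal Lf_u\le CH(u)$, and $\pi(f_u)\le C(1+G(u))\le CH(u)$. Stopping $f_u(X)$ when $|X|$ first exceeds $u$ yields

$$\mathbb P\Big(\sup_{s\le h}|X_s|>u\Big)\le C(1+h)H(u)u^{-q}.$$

On the complementary event, $\Lambda_h=\int_0^h(|X_s|\wedge u)^{2p}ds$, and this integral has mean $hG(u)$. Markov's inequality with $u=y^{1/q}$ proves (2.8). ∎
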